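# On the Complexity of Learning to Recognize 3-D Objects Without Correspondence

Claude

*Autonomous unpublished manuscript*

***Abstract*—An object with $k$ localized features is to be learned from positive and negative examples. The features are unlabeled, the pose is unknown, there is no clutter, and each feature may be displaced in the image by up to one unit. The learner must accept such images and reject those that lie more than $\lambda$ units from every view of the object. We show that for every $\lambda>3$ this is possible in polynomial time, under any distribution, from a number of examples that does not depend on resolution. The result holds for any fixed imaging model with rational feature trajectories, including perspective views of opaque polyhedra. Under a standard cryptographic assumption, the number 3 is sharp for affine and perspective views compared by one-to-one matching: an efficient learner for any $\lambda<3$ would factor Blum integers. With correspondence, affine views are efficiently learnable already at $\lambda=1$.**

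***Index Terms*—Complexity, correspondence, learning from examples, object recognition, view-based representation.**

## I. Introduction

### A. Background

A system that learns an object from its images is usually told neither the viewpoint nor which feature in one image is which in the next. It also sees each feature slightly out of place. Any two of these difficulties can be studied with the third removed, but a theory of visual learning has to face all three together.

Edelman [1] argued that the difficulty of recognition should be measured by the number $k$ of approximately located features, with image resolution playing no part. He posed the learning problem with and without correspondence, and concluded that the lack of correspondence increases the number of examples required. His analysis does not bound the computation needed to use those examples. His bound without correspondence also retains, as a factor, the number of sites at which the image is sampled. Two questions remain. Can recognition be learned *efficiently*, without correspondence, from a number of examples independent of resolution? And what, exactly, does the lack of correspondence cost?

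This note answers both questions for images given as sets of feature locations. Efficient learning is possible if the learner is allowed a margin of error between the images it must accept and those it must reject. Assuming that factoring is hard, the critical ratio of the two tolerances is exactly three.

An *image* is a multiset of at most $k$ rational points in the plane, where $k\ge2$. We compare multisets by either of two distances, both written $\operatorname{dist}$.

- The *bottleneck* distance is the least $t$ for which some one-to-one matching of all the points moves none by more than $t$. It is infinite when the sizes differ.
- The *Hausdorff* distance is the least $t$ for which each point of either multiset is within $t$ of a point of the other.

In both cases the empty multiset is at infinite distance from every other one. An object $X$ has a view $X(\theta)$ for each pose $\theta\in\Theta$, as specified in Section II-A. Length is measured in units of the location uncertainty.

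**Definition:** Let $\lambda\ge1$. An image $W$ is *positive* if $\operatorname{dist}(W,X(\theta))\le1$ for some pose. It is *negative* if $\operatorname{dist}(W,X(\theta))>\lambda$ for every pose. Recognition is *efficiently learnable at ratio $\lambda$* if some algorithm does the following for every object and every distribution on its positive and negative images. Given $k,\epsilon,\delta$ and independent labeled examples, it returns, with probability at least $1-\delta$, a classifier of error at most $\epsilon$. The algorithm and the classifier run in time polynomial in $k$, $1/\epsilon$, $1/\delta$ and the bit length of the images.

For $\lambda=1$ this is ordinary probably approximately correct (PAC) learning [2]. No restriction is placed on the form of the classifier, and the displacements of the features may be adversarial.

### B. Previous Work on Learning Views and Point Patterns

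Shvaytser [3] obtained negative results for concepts defined on pixels, and these prompted the feature-based formulation of [1]. Given correspondence, new views can be synthesized from a few stored ones [4], [5], and view-based recognition can be Bayes optimal [6]. When a model is already available, it can be matched to an image under bounded error by reasoning in pose space [7], [8]. Those matching methods do not address the acquisition of the model.

The closest learning results concern *geometric patterns*. Goldberg [9] proved NP-completeness results for learning figures under the Hausdorff distance. Goldberg, Goldman and Scott [10] gave an efficient learner for patterns on a line. Goldman, Kwek and Scott [11] treated discretized patterns in any fixed dimension. In [10] and [11] the pattern stays in a fixed position, so there is no viewpoint to be accounted for.

The greedy algorithm of [1] stores views and compares new images with them. Methods of this kind explain why the number 3 might appear. An image within 2 of a stored positive image is within 3 of a true view. However, the number of views to be stored, and the corresponding guarantees for metric classifiers [12], grow with the size of the object in units of the tolerance. That is the dependence on resolution which must be removed.

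Our algorithm removes it by letting each stored view deform, in the spirit of tangent distance [13] and of the linear combination of views [4]. The deformations are learned without matching individual features. The stored views are then selected by greedy covering [14]. The lower bounds are prediction-preserving reductions [15]. One of them uses the known link between hidden alternatives and DNF formulas [16].

## II. Recognition Without Correspondence: The Limits of Learnability

### A. A Formulation in Terms of Tolerance

An *imaging model* is a fixed set $\Theta\subset\mathbb R^d\setminus\{0\}$ defined by a Boolean combination of polynomial inequalities with rational coefficients. A *feature* is a function
$$f(\theta)=a(\theta)/c(\theta),$$
where $a:\mathbb R^d\to\mathbb R^2$ and $c:\mathbb R^d\to\mathbb R$ are linear.

An *object of complexity $k$* has at most $k$ features $f_j=a_j/c_j$ and at most $k$ further linear forms, called *visibility forms*. The set of features visible at a pose is an arbitrary function of the signs of these forms. We require only that $c_j(\theta)>0$ whenever feature $j$ is visible at $\theta\in\Theta$. The view $X(\theta)$ is the multiset of locations of the visible features. The learner knows $\Theta$ but nothing about the object except $k$.

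In a *point model*, $\Theta$ is a family of $3\times4$ camera matrices and the features are points of $\mathbb R^3$, not necessarily distinct. A point is visible when the third homogeneous coordinate of its image is positive. The *affine model* consists of all cameras with last row $(0,0,0,1)$. It is the setting of [1], with translations allowed. Rigid orthographic and perspective viewing are also point models.

The general definition covers more. If the camera center is appended to $\theta$ in homogeneous coordinates, then whether a triangle hides a vertex depends on the signs of a few linear forms. An opaque polyhedron with $n$ vertices and triangles is therefore an object of complexity $O(n^2)$. If $\theta$ lists all monomials of bounded degree in a bounded number of parameters, one obtains rational models of articulation and deformation.

Below, constants may depend on the imaging model. Put
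$$M(s)=\frac1\epsilon\left(s\log^2\frac s\epsilon+\log\frac1\delta\right).$$

**Theorem 1:** Fix an imaging model and either distance. For rational $0<\eta\le1$, recognition is efficiently learnable at every ratio $\lambda\ge3+2\eta$, from
$$O(M(s))\ \text{ examples},\qquad s=k^{6d+2}\eta^{-d}.$$
The running time is also polynomial in $1/\eta$ and in the bit length of $\eta$. The number of examples does not depend on the size of the object, the spacing of its features, or the precision of the images.

**Theorem 2:** Let $1\le\lambda<3$.

(a) Consider any point model in which some camera acts as the identity on the plane $x_3=0$. If recognition is efficiently learnable at ratio $\lambda$ under the bottleneck distance, then Boolean formulas are PAC learnable in polynomial time.

(b) Consider any point model whose cameras are affine and realize all rotations of that plane. If recognition is efficiently learnable at ratio $\lambda$ under either distance, then DNF formulas are PAC learnable in polynomial time. This holds even for objects with widely separated features.

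Kearns and Valiant [17] proved that a polynomial-time learner for Boolean formulas, with any efficiently evaluable hypotheses, yields probabilistic polynomial-time algorithms for inverting RSA and factoring Blum integers. A polynomial-time learner for DNF would rule out local pseudorandom generators with polynomial stretch [18].

With *correspondence*, an image is an ordered list $(y_1,\dots,y_k)$, and its distance from a view is $\max_j|y_j-f_j(\theta)|$. The following simple result provides the comparison.

**Theorem 3:** In the affine model with correspondence, recognition is efficiently learnable at ratio 1, from $O(M(k^9))$ examples.

Thus, in the affine model with the bottleneck distance, and assuming that Blum integers are hard to factor, the loss of correspondence moves the threshold from 1 to 3. The obstacle is computational. Positivity in this model is expressed by an existential formula with eight quantified real variables, bounded degree and length $2^{O(k\log k)}$. The concept class therefore has polynomial VC dimension [19], and polynomially many examples suffice at ratio 1 if time is unlimited.

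### B. Learnability Analysis

We use two standard results.

**Fact 1** *(see [20]):* Fix the number $v$ of variables and a bound on the degree. Then $n$ real polynomials realize $O(n^v)$ sign vectors. For rational coefficients, the following can be done in polynomial time:

- computing an algebraic point that realizes each sign vector;
- determining the sign of another rational polynomial of bounded degree at such a point;
- eliminating the quantifiers from a formula built on the $n$ polynomials, leaving $n^{O(1)}$ polynomials of bounded degree.

**Fact 2** *([14]):* Suppose a class of classifiers induces at most $\Pi$ dichotomies on any $2n$ images. The probability that some member agrees with $n$ independent examples and has error greater than $\epsilon$ is at most $2\Pi\,2^{-\epsilon n/2}$.

The next lemma combines the covering argument of [14] with sample compression [21]. A *rule* is a set of images specified by a bounded number of stored examples, one of $k^{O(1)}$ discrete labels, and some real parameters. We require that, once the stored examples and the label are fixed, the rules induce $(nk)^{O(1)}$ dichotomies on any $n$ images. Membership in each rule produced below is decidable in polynomial time.

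**Lemma 1:** Let $s\ge k$. Suppose that from any sample one can compute in polynomial time a list of rules, none containing a negative example, such that some $s$ of them cover the positive examples. Then greedy covering is a PAC learner with sample size $O(M(s))$. The same holds with the two labels exchanged.

*Proof:* On $m$ examples, repeatedly choose the rule that covers the most uncovered positive examples. Each step covers at least a fraction $1/s$ of them, so there are at most $T=\lceil s\ln m\rceil+1$ steps. The union of the chosen rules agrees with the sample.

There are $(mk)^{O(T)}$ choices for the number of rules, their labels, and the indices of their stored examples. Fix one choice and condition on those stored examples. For $m$ a large constant times $M(s)$, at least $m/2$ independent examples remain. The unions of rules consistent with our choice induce $(mk)^{O(T)}$ dichotomies on any $2m$ images. By Fact 2 and a union bound, the probability of failure is at most $(mk)^{O(T)}2^{-\epsilon m/4}$, which is at most $\delta$. ∎

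*Proof of Theorem 3:* For each $j$, the cameras that bring the $j$th object point within 1 of $y_j$ form a convex subset of $\mathbb R^8$. By Helly's theorem, an image is positive exactly when every $\min(9,k)$ of these sets have a common point.

A *test* consists of a set $J$ of $\min(9,k)$ indices and candidate points $x'_j\in\mathbb R^3$ for $j\in J$. An image passes if some camera brings each $x'_j$ within 1 of $y_j$. For fixed $J$, this is a formula of bounded size. Fact 1 therefore lists tests representing all possible behaviors on the sample, and gives the required bound on dichotomies.

Discard the tests that a positive example fails. The at most $k^9$ tests formed from the true object points are represented in the remaining list, and every negative example fails one of them. Apply Lemma 1, with labels exchanged, to the rules "fails the test." ∎

### C. Nonlearnability Below Ratio Three

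In both reductions, the object depends only on the target formula, and the image is computed from the input to the formula alone. The image is positive when the formula is true and negative when it is false. Both have polynomial size. A learner for the object is then a learner for the formula. The objects lie in the plane $x_3=0$.

*Proof of Theorem 2(a):*

**The formula.** Every Boolean formula has an equivalent of logarithmic depth with negations only at the leaves [22]. By duplicating subformulas, we can make it a complete tree with alternating AND and OR levels. Each leaf is a literal. It can be written as $\bigwedge_y(z_y\vee y)$, where $y$ ranges over all literals and $z_y=0$ only for the one wanted.

It therefore suffices to treat a known monotone formula $\Phi$ with binary gates and $n$ leaves, whose $\ell$th leaf has the value $z_\ell\vee x_\ell$. The bits $z_\ell$ depend on the target and the bits $x_\ell$ on the input.

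**A bound on the pose.** The plane projective map that sends the points $(\pm1,\pm1)$ to four prescribed nearby points depends smoothly on those points. Rescaling gives an absolute constant $C$ with the following property for all large $R$. If a projective map $H$ moves each of $(\pm R,\pm R)$ by at most 3, then $u(p)=H(p)-p$ satisfies
$$|u(p)|\le C,\qquad |u(p)-u(p')|\le C|p-p'|/R \tag{1}$$
on the disk of radius $R$ about the origin. Fix an even integer $\Lambda\ge2C+10$.

**The network.** We draw $\Phi$ as a series-parallel network. Give the root the interval $[0,n]$. The children of an OR gate inherit its interval. If an AND gate has interval $[\alpha,\beta]$ and its first child has $n'$ leaves, its children receive $[\alpha,\alpha+n']$ and $[\alpha+n',\beta]$. Every interval is at least as long as the number of leaves below it.

Leaf $\ell$, with interval $[\alpha,\beta]$, becomes a horizontal *wire* from $(\Lambda\alpha,\Lambda\ell)$ to $(\Lambda\beta,\Lambda\ell)$. Each AND gate becomes a vertical *bar* at abscissa $\Lambda(\alpha+n')$, spanning the heights of its leaves. Add a source bar at abscissa 0 and a sink bar at abscissa $\Lambda n$, both spanning all heights. Each wire joins two bars at its ends. Apart from these junctions, distinct segments are disjoint, and hence at least $\Lambda$ apart.

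Call wire $\ell$ *closed* if $z_\ell\vee x_\ell=1$. If $\Phi$ is true, closed wires form a left-to-right path from source to sink. If $\Phi$ is false, there is a set $S$ of bars, containing the source but not the sink, such that

> (∗) every wire with exactly one end in $S$ is open and has its left end in $S$.

This follows by induction. At a leaf, take its left bar. At an OR gate, take the union of the children's sets. At an AND gate, take the first child's set if that child is false; otherwise take all its bars together with the second child's set. (This is the one-way property of series-parallel networks [23].)

**The features.** On each wire, measure position from the point $\Lambda/2$ to the right of its left end. A *pair* consists of one object feature and one image point. Put a coincident pair at every integer point of the bars and wires, except at positions 1 and 2 of each wire. On wire $\ell$ add two more pairs:

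| Pair | Position of feature | Position of image point |
|---|---|---|
| left | $2z_\ell$ | $1$ |
| right | $2$ | $3-2x_\ell$ |

Pairs on a bar *belong* to that bar. On a wire, the left pair and the pairs at positions $\le0$ belong to the left bar, and the others belong to the right bar. Add one unpaired feature at an integer point of the source, and one unpaired image point at an integer point of the sink. They belong to those bars.

Translate the whole figure by $(\Lambda,0)$, and add a second copy obtained by reflection through the origin. Choose an integer $B$ larger than the number of features so far. Put $B$, $2B$, $3B$ and $4B$ coincident pairs at the four corners $(\pm R,\pm R)$. For fixed $\lambda$, we can take $R=O(n)$ so large that both copies lie within $R/2$ of the origin and (1) gives $|u(p)-u(0)|<3-\lambda$ on them.

**Suppose $\Phi$ is true.** Use the camera that acts as the identity. In each copy, follow a simple path along bars and closed wires from the unpaired feature to the unpaired image point. Match the unpaired feature to the image point of the first pair on the path. Match each pair's feature to the next pair's image point, and the last feature to the unpaired image point.

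On a closed wire the path uses the left pair and then the right pair, and this step has length $|3-2x_\ell-2z_\ell|=1$. All other steps have length at most 1. Match every remaining pair to itself. The image is positive.

**Suppose $\Phi$ is false**, and suppose that some camera admits a matching of length at most $\lambda$. The $4B$ coincident features have a single image location. Only the corner with $4B$ image points can accommodate them. The same argument then applies in turn to the stacks of size $3B$, $2B$ and $B$. The camera therefore induces a projective map that moves each corner by less than 3. So (1) holds, and network features are matched to network image points.

Assume first that the horizontal component of $u(0)$ is at most 0, and consider the unreflected copy. The bars in $S$ have one more feature than they have image points. Hence some feature $p$ belonging to $S$ is matched to an image point $q$ that does not belong to $S$.

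If $p$ and $q$ are not on a common wire, then $|p-q|\ge\Lambda/2-2\ge C+3$. By (1), $|p+u(p)-q|\ge3$.

If they are on a common wire, then by (∗) it is open, with $p$ on the left. Thus $p$ is at position at most 0 and $q$ at position at least 3. The horizontal component of $u(p)$ is less than $3-\lambda$, so $|p+u(p)-q|>\lambda$.

Both cases are contradictions. If the horizontal component of $u(0)$ is positive, the same argument applies to the reflected copy. The image is negative. ∎

*Proof of Theorem 2(b):* Let the target have $N\ge3$ terms in $n$ variables, repeating terms if necessary. Number the literals $1,\dots,2n$ and the terms $0,\dots,N-1$. Identify the plane with $\mathbb C$. Put $\omega=e^{2\pi i/N}$, and take any integer $R\ge200nN$ of polynomial size.

The *sites* are the points $Rh\omega^t$, on ring $h\in\{1,\dots,6n\}$ and ray $t\in\{0,\dots,N-1\}$. They are at least $R/N$ apart. Literal $l$ owns rings $3l-2$, $3l-1$ and $3l$. Let $\sigma_h=-1$ on the middle ring of each triple and $\sigma_h=1$ on the other two. At each site of a ring owned by $l$, place a feature and an image point at
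$$(Rh+\sigma_h o_{t,l})\,\omega^t\qquad\text{and}\qquad(Rh+\sigma_h v_{t,l})\,\omega^t,$$
respectively. Here $o_{t,l}=0$ if term $t$ contains literal $l$, and $o_{t,l}=2$ otherwise. Also $v_{t,l}=3$ if $t=0$ and literal $l$ is false on the input, and $v_{t,l}=1$ otherwise.

If term $t$ is satisfied, rotate ray $t$ onto ray 0. An offset $o=0$ then never meets an offset $v=3$. Every feature is at distance 1 from an image point, and these points form a one-to-one matching.

Suppose no term is satisfied, and some affine map $p\mapsto Lp+b$ achieves Hausdorff distance less than 3. The image points are more than 6 apart and are as numerous as the features. So the map defines a one-to-one matching with all lengths less than 3. This induces a permutation $\pi$ of the sites.

The convex hull of the features contains the disk of radius $3nR-2$ about the origin. It is mapped into the disk of radius $6nR+6$. Hence $\|L\|\le3$, and $|Lp+b-\pi(p)|\le 6+3+3=12$ for every site $p$. The sites sum to zero, so averaging gives $|b|\le12$. Therefore $|Lp-\pi(p)|\le24$.

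For $p$ on ring 1 and $h\le6n$, it follows that
$$|\pi(hp)-h\pi(p)|\le24(h+1)<R/N.$$
Taking $h=6n$ gives $|\pi(p)|\le R+48$, so $\pi$ permutes ring 1. Then $h\pi(p)$ is a site, and must equal $\pi(hp)$. Some ray $t$ is therefore matched to ray 0, ring by ring.

Term $t$ contains a false literal. The three corresponding features on ray $t$ are collinear and equally spaced. Their images under an affine map have second difference zero. The three image points matched to them have offsets $3,-3,3$, and hence second difference 12. This is impossible with errors smaller than 3. Thus every view is at Hausdorff distance, and hence bottleneck distance, at least 3.

Finally, scale the construction by a rational $\kappa$ with $\lambda/3<\kappa<1$. Round the image points to rational points, with error less than $\min(1-\kappa,\,3\kappa-\lambda)$. The two cases become positive and negative, respectively. ∎

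## III. Recognition Without Correspondence: An Efficient Algorithm

We now prove Theorem 1. The idea is that individual correspondences are never needed. Over a suitable range of poses, features that are close in the image move almost together, and need not be told apart. Groups of features that are far apart can be identified by their order. One stored image supplies the appearance of each group. A bounded number of others show, coarsely, how each group moves. Using only a small fraction of this coarse motion makes its error negligible.

Throughout, put
$$K=8k^3,\qquad r=d^4,\qquad \rho=\frac{\eta}{8d^2K}.$$

### A. Grouping Features Without Matching Them

Fix a number $g>0$, called the *gap*. Sort the points of a multiset $W$ by abscissa, and cut wherever consecutive abscissae differ by more than $g$. Number the resulting columns from left to right. Define rows in the same way from the ordinates. For an index $b=(\text{column},\text{row})$, the *block* $W^b$ consists of the points in that column and row.

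A gap $g\in\{5,10,\dots,5k^2\}$ is *safe* for a pose if no two visible features have abscissae, or ordinates, whose difference lies in $[g-2,g+2]$. These $k^2$ intervals are disjoint, and there are at most $k(k-1)$ positive differences. Every pose therefore has a safe gap.

The *order type* of a pose at gap $g$ records, for each ordered pair of visible features and each coordinate, whether the first exceeds the second by more than $g$.

**Lemma 2:** Poses with the same visible features and the same order type assign each feature to the same block. Moreover, let $g$ be safe for $\theta$, and let $\operatorname{dist}(W,X(\theta))\le1$. Then $W$ and $X(\theta)$ have the same nonempty blocks, and
$$\operatorname{dist}(W^b,X(\theta)^b)\le1$$
for each of them. Every point of $W^b$ is within $K$ of every point of $X(\theta)^b$.

*Proof:* The columns are the connected components of the relation "abscissae differ by at most $g$." They are ordered by the relation "exceeds by more than $g$." The latter relation thus determines the column numbers, and repeating a point does not change them. The same holds for rows. This proves the first assertion.

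Now list all pairs $(y,x)$ with $y\in W$, $x\in X(\theta)$ and $|y-x|\le1$. Every point of either multiset occurs in the list. For two such pairs, corresponding coordinate differences of the $y$'s and of the $x$'s differ by at most 2. Since $g$ is safe, one exceeds $g$ exactly when the other does. The two members of each pair therefore have the same block index. This gives the assertions about nonempty blocks and distances, for both distances.

Finally, a block of $X(\theta)$ has width and height at most $(k-1)g$. Its diameter is at most $5\sqrt2\,k^2(k-1)\le K-1$. ∎

### B. Deformable Stored Views

A *chart* consists of linear forms $w_1,\dots,w_d,w'_1,\dots,w'_d$ on $\mathbb R^d$ and poses $\theta_0,\dots,\theta_r$ in the cone
$$\Delta=\{\theta:\ w_l(\theta)>0\text{ and }w'_l(\theta)=0\text{ for all }l\}.$$
A chart has a bounded number of real parameters. For $\theta\in\Delta$, let $\psi(\theta)\in\mathbb R^r$ list the entries of the $d^2$ matrices
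$$\frac{\theta\theta^{\mathsf T}}{w_l(\theta)\,w_{l'}(\theta)},\qquad 1\le l,l'\le d.$$

The *range* $U$ of the chart consists of those $\theta\in\Theta\cap\Delta$ for which there are real numbers $\alpha_i$ with
$$\psi(\theta)=\psi(\theta_0)+\sum_{i=1}^r\alpha_i\psi(\theta_i),\qquad\sum_{i=1}^r|\alpha_i|\le\rho. \tag{2}$$
A feature $a/c$ is *regular* if there is an index $l$ such that $w_l\le c\le d\,w_l$ at all of $\theta_0,\dots,\theta_r$. We may rescale $a$ and $c$ by a common positive constant to meet this condition.

**Lemma 3:** Let $f$ and $f'$ be regular features with $|f(\theta_i)-f'(\theta_i)|\le2K$ for $0\le i\le r$. Then both are defined on $U$, and for $\theta\in U$,
$$\big|\,[f(\theta)-f(\theta_0)]-[f'(\theta)-f'(\theta_0)]\,\big|\le\eta.$$

*Proof:* Write $f=a/c$ and $f'=a'/c'$, with indices $l$ and $l'$. Put $e=f(\theta_0)-f'(\theta_0)$, and define
$$P=\frac{cc'}{w_lw_{l'}},\qquad E=\frac{ac'-a'c}{w_lw_{l'}}-eP.$$
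Both are linear functions of $\psi$. Wherever $P\ne0$, we have $E=P\,(f-f'-e)$.

At each $\theta_i$ we have $1\le P\le d^2$ and $|E|\le4Kd^2$. Also $E(\theta_0)=0$. By (2),
$$P(\theta)\ge1-d^2\rho\ge\tfrac12,\qquad |E(\theta)|\le4Kd^2\rho.$$
Thus $c(\theta)c'(\theta)\neq0$, and $|f(\theta)-f'(\theta)-e|\le8Kd^2\rho=\eta$. ∎

A *patch* is specified by a gap $g$, a chart, and stored images $V_0,\dots,V_r$ that have the same nonempty blocks. Let $y_i^b$ be the lexicographically first point of $V_i^b$. A *guide* for block $b$ is any regular feature $f'$ with
$$|f'(\theta_i)-y_i^b|\le K,\qquad 0\le i\le r.$$
A guide need not be a feature of the object.

The patch *accepts* an image $W$ if $W$ has the same nonempty blocks as $V_0$ and there is a pose $\theta\in U$ such that each of these blocks has a guide $f'$ with
$$\operatorname{dist}\big(W^b,\ V_0^b+f'(\theta)-f'(\theta_0)\big)\le2+\eta. \tag{3}$$
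The pose is common to all blocks, while the guide may depend on the block.

**Lemma 4:** For any object of complexity $k$ and any finite set of its positive images, there are $O(k^{6d+2}\eta^{-d})$ patches, with stored images taken from that set, that together accept the whole set. Every image accepted by one of these patches is within $3+2\eta$ of a view of the object.

*Proof:* For each given image, fix a pose whose view is within 1 of it. These poses are used only in the proof.

**Classes of poses.** Consider the hyperplanes defined by the nonzero denominators $c_j$, the nonzero visibility forms, and the coordinate functions. They divide $\mathbb R^d$ into pointed cones. Barycentric subdivision partitions these into relatively open simplicial cones, on each of which all these forms have constant sign. There are $O(k^d)$ such cones, since a maximal chain of faces is determined by an ordered choice of $d$ hyperplanes and $d$ signs.

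Let $\Delta$ be one of these cones that meets $\Theta$. Choose forms $w_l$ that give its coordinates along its generators, and forms $w'_l$ that define its linear span. Pad the first list by repetition and the second by zeros. The same features are visible throughout $\Theta\cap\Delta$. For each of them, $c_j$ is positive on $\Delta$, so that
$$c_j=\sum_l\gamma_{jl}w_l\ \text{ on }\Delta,\qquad\gamma_{jl}\ge0.$$
Call $l$ *dominant* for $j$ at $\theta$ if it is the least index maximizing $\gamma_{jl}w_l(\theta)$. In that case
$$w_l(\theta)\le c_j(\theta)/\gamma_{jl}\le d\,w_l(\theta). \tag{4}$$

The *class* of a pose consists of its cone $\Delta$, the dominant indices of its visible features, its least safe gap $g$, and its order type at that gap. Once $\Delta$ and $g$ are fixed, the remaining data are determined by the signs of $O(k^2)$ polynomials of degree at most 2. By Fact 1, there are $O(k^d\cdot k^2\cdot k^{2d})$ classes.

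**The patches.** Consider the images whose poses lie in one class. Among their vectors $\psi(\theta)$, choose a basis of the span with maximum volume. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ with respect to it. (Such a basis is called a barycentric spanner [24].) Let $\theta_1,\dots,\theta_r$ be the corresponding poses and $V_1,\dots,V_r$ their images. If the basis has fewer than $r$ elements, repeat one of them and give the repetitions coefficient zero. Thus
$$\psi(\theta)=\sum_{i=1}^r\beta_i(\theta)\,\psi(\theta_i),\qquad|\beta_i(\theta)|\le1,$$
for each of the poses under consideration.

Group the images by the values $\lfloor r\beta_i(\theta)/\rho\rfloor$ for $1\le i\le r$. Each $\beta_i$ is a linear function of $\psi$. It is therefore a polynomial of bounded degree divided by the positive function $(w_1\cdots w_d)^2$. The group is determined by the signs of $O(1/\rho)$ polynomials of bounded degree in $\theta$, so there are $O(\rho^{-d})$ groups.

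In each group, choose one image $V_0$, with pose $\theta_0$. Together with $g$, the forms $w_l,w'_l$, and the images and poses already chosen, it defines a patch. Within a group each $\beta_i$ varies by at most $\rho/r$, so all the group's poses satisfy (2) and lie in $U$. The total number of patches is
$$O(k^{3d+2}\rho^{-d})=O(k^{6d+2}\eta^{-d}).$$

**What a patch predicts.** By Lemma 2, the visible features are partitioned into the same sets $J_b$, one for each nonempty block, at all poses of the class. For $j\in J_b$, the feature $f_j$ is regular by (4), and is a guide for $b$ by Lemma 2. Any other guide $f'$ for $b$ is within $2K$ of $f_j$ at $\theta_0,\dots,\theta_r$.

Lemma 3 now shows that, for $\theta\in U$, every feature in $J_b$ moves from $\theta_0$ to $\theta$ by a vector within $\eta$ of $f'(\theta)-f'(\theta_0)$. By Lemma 2, $V_0^b$ is within 1 of $\{f_j(\theta_0)\}_{j\in J_b}$. Hence, for every $\theta\in U$ and every guide $f'$,
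$$\operatorname{dist}\big(V_0^b+f'(\theta)-f'(\theta_0),\ \{f_j(\theta)\}_{j\in J_b}\big)\le1+\eta. \tag{5}$$

Let $W$ belong to the group, with pose $\theta$. By Lemma 2, it has the right nonempty blocks, and $W^b$ is within 1 of $\{f_j(\theta)\}_{j\in J_b}$. Use any $f_j$ with $j\in J_b$ as the guide. Then (5) gives (3), so $W$ is accepted.

Conversely, let $W$ be any image accepted by the patch, with pose $\theta\in U$. By (3) and (5), each $W^b$ is within $3+2\eta$ of $\{f_j(\theta)\}_{j\in J_b}$. Since $\theta\in\Theta\cap\Delta$, the features visible at $\theta$ are exactly those in the sets $J_b$. For either distance, the distance between two unions is at most the largest distance between corresponding parts. Thus $\operatorname{dist}(W,X(\theta))\le3+2\eta$. ∎

### C. Finding the Patches

The learner knows neither the classes nor the poses. It can nevertheless search all patches, because the number of real parameters in a patch does not grow with $k$.

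**Lemma 5:** Fix $g$, the images $V_0,\dots,V_r$, and an image $W$. The charts for which the patch accepts $W$ have a quantifier-free description by $k^{O(1)}$ polynomials of bounded degree. This description can be computed in polynomial time.

*Proof:* The blocks are found by sorting. If the nonempty blocks disagree, no chart qualifies. Otherwise, for each block, consider the condition
$$\operatorname{dist}(W^b,V_0^b+t)\le2+\eta,\qquad t\in\mathbb R^2.$$
It is determined by the signs of the at most $k^2$ polynomials $|y-v-t|^2-(2+\eta)^2$, where $y\in W^b$ and $v\in V_0^b$. List the realizable sign vectors by Fact 1. Each specifies a bipartite graph of admissible pairs. Test this graph for a perfect matching, in the bottleneck case, or for the absence of isolated vertices, in the Hausdorff case. This gives a quantifier-free formula in $t$ of polynomial size.

After denominators are cleared, the existence of a guide satisfying (3) is a formula of bounded degree. Its variables are the chart, $\theta$, $t$, and the $3d$ coefficients of the guide. Eliminate $t$ and those coefficients by Fact 1, *separately for each block*.

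Conjoin the resulting formulas with the conditions $\theta\in\Theta\cap\Delta$ and (2), and with the conditions on $\theta_0,\dots,\theta_r$ in the definition of a chart. Then eliminate $\theta$ and the $\alpha_i$. Each elimination involves a bounded number of variables, and they are nested only two deep. ∎

The complete algorithm is as follows.

```
begin LEARN-PATCHES;
  1) for each g in {5, 10, ..., 5k^2}, and each (r+1)-tuple of positive
     examples (repetitions allowed) with the same nonempty blocks:
       a) compute the polynomials of Lemma 5 for every example;
       b) list one patch for each sign vector of these polynomials
          that is realized by a chart;
  2) delete every patch that accepts a negative example;
  3) cover the positive examples greedily by the remaining patches;
  4) return the classifier that accepts an image if a chosen patch does.
end
```

*Proof of Theorem 1:* On $m$ examples, step 1 considers at most $k^2m^{r+1}$ choices of gap and stored images. For each, Lemma 5 and Fact 1 produce $(mk)^{O(1)}$ patches in polynomial time. These represent all possible behaviors on the sample for that choice. The same two results bound the number of dichotomies on any set of images, and allow a listed patch to be evaluated on a new image in polynomial time. Patches are therefore rules in the sense of Lemma 1.

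Since $\lambda\ge3+2\eta$, the patches supplied by Lemma 4 accept no negative example. Each of them behaves on the sample like some patch listed in step 1, and that patch survives step 2. Hence $O(k^{6d+2}\eta^{-d})$ surviving patches cover the positive examples. Lemma 1 completes the proof. ∎

## IV. Discussion

Edelman proposed that the number of features should govern the difficulty of learning to recognize an object, whatever the resolution. Theorem 1 shows that this is true in a strong sense. Above ratio three, the number of examples is independent of resolution and the running time is polynomial, even with unknown poses, adversarial displacements, perspective and self-occlusion. The learned representation is view based. It consists of stored images whose parts may shift in a coordinated way. It does not reconstruct the object, and it never matches individual features between training images.

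Theorems 2 and 3 identify what correspondence contributes. In the affine model, it allows an efficient learner to work at the tolerance of the data itself. Without it, the loss of a factor of three, familiar from comparing two noisy images, cannot be reduced by any efficient method unless Blum integers can be factored. Theorem 2 exhibits two separate causes. Part (a) applies even when there is only one pose, so the difficulty lies in the matching. Part (b) uses widely separated features, so the difficulty lies in the pose.

Several limitations should be stated. The lower bounds are conditional, the construction in part (a) uses coincident features, and the single value $\lambda=3$ is not settled. The algorithm uses negative examples, and it does not allow clutter or features missed by the detector. Its exponents grow with the dimension of the pose space and are far too large for direct implementation. Whether an efficient learner above the threshold can manage with a number of examples nearly linear in $k$, the order envisaged in [1], remains open.

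## References

[1] S. Edelman, "On learning to recognize 3-D objects from examples," *IEEE Trans. Patt. Anal. Machine Intell.*, vol. 15, pp. 833–837, 1993.

[2] L. G. Valiant, "A theory of the learnable," *Commun. ACM*, vol. 27, pp. 1134–1142, 1984.

[3] H. Shvaytser, "Learnable and nonlearnable visual concepts," *IEEE Trans. Patt. Anal. Machine Intell.*, vol. 12, pp. 459–466, 1990.

[4] S. Ullman and R. Basri, "Recognition by linear combinations of models," *IEEE Trans. Patt. Anal. Machine Intell.*, vol. 13, 1991.

[5] T. Poggio and S. Edelman, "A network that learns to recognize three-dimensional objects," *Nature*, vol. 343, pp. 263–266, 1990.

[6] T. M. Breuel, "View based methods can achieve Bayes-optimal 3D recognition," arXiv:0712.0137, 2007.

[7] H. S. Baird, *Model-Based Image Matching Using Location*. Cambridge, MA: MIT Press, 1985.

[8] T. A. Cass, "Polynomial-time geometric matching for object recognition," *Int. J. Comput. Vision*, vol. 21, pp. 37–61, 1997.

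[9] P. W. Goldberg, "PAC-learning geometrical figures," Ph.D. thesis, ECS-LFCS-93-258, Univ. of Edinburgh, 1993.

[10] P. W. Goldberg, S. A. Goldman, and S. D. Scott, "PAC learning of one-dimensional patterns," *Machine Learning*, vol. 25, pp. 51–70, 1996.

[11] S. A. Goldman, S. S. Kwek, and S. D. Scott, "Agnostic learning of geometric patterns," in *Proc. 10th Conf. Comput. Learning Theory*, 1997, pp. 325–333.

[12] L.-A. Gottlieb, A. Kontorovich, and R. Krauthgamer, "Efficient classification for metric data," *IEEE Trans. Inform. Theory*, vol. 60, pp. 5750–5759, 2014.

[13] P. Simard, Y. Le Cun, and J. Denker, "Efficient pattern recognition using a new transformation distance," in *Advances in Neural Information Processing Systems 5*, 1993.

[14] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, "Learnability and the Vapnik-Chervonenkis dimension," *J. ACM*, vol. 36, pp. 929–965, 1989.

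[15] L. Pitt and M. Warmuth, "Prediction-preserving reducibility," *J. Comput. Syst. Sci.*, vol. 41, pp. 430–467, 1990.

[16] P. Auer, P. M. Long, and A. Srinivasan, "Approximating hyper-rectangles: Learning and pseudorandom sets," *J. Comput. Syst. Sci.*, vol. 57, pp. 376–388, 1998.

[17] M. Kearns and L. G. Valiant, "Cryptographic limitations on learning Boolean formulae and finite automata," *J. ACM*, vol. 41, pp. 67–95, 1994.

[18] A. Daniely and G. Vardi, "From local pseudorandom generators to hardness of learning," in *Proc. 34th Conf. Learning Theory*, 2021.

[19] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, pp. 131–148, 1995.

[20] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Berlin: Springer, 2006.

[21] N. Littlestone and M. Warmuth, "Relating data compression and learnability," Tech. Rep., Univ. of California, Santa Cruz, 1986.

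[22] P. M. Spira, "On time-hardware complexity tradeoffs for Boolean functions," in *Proc. 4th Hawaii Int. Conf. Syst. Sci.*, 1971, pp. 525–527.

[23] R. J. Duffin, "Topology of series-parallel networks," *J. Math. Anal. Appl.*, vol. 10, pp. 303–318, 1965.

[24] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, pp. 97–114, 2008.
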